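# The Limits of Subsumption for Set Descriptions and Set Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manandhar's attributive logic adds set descriptions and set operations to feature terms and has an NP-complete consistency problem. We determine how far decidability extends to subsumption, with variables local to each term. Intersection, disjointness and the quantification $\forall f{:}\,\neg x$ each make subsumption undecidable, even for a fixed subsuming term. Without these three constructs it is coNEXPTIME-complete, also when disjoint union is added as a primitive. More generally, exclude $\forall f{:}\,\neg x$ and take any finite collection of set operations defined by declaring Venn regions empty. Then subsumption is decidable exactly when the permitted regions of each operation are closed under disjoint union. One decidable case, the covering constraint $A\subseteq B\cup C$, is not elementary.

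**Subject Areas:** feature logic, subsumption, set constraints

## 1 Introduction

Constraint-based grammars compare descriptions as well as combine them. A lexical hierarchy records that one entry is more specific than another, and a guarded rule fires only when the current description entails its guard. Both call for a subsumption test. For conjunctive feature constraints, such a test accompanies the consistency test [Aït-Kaci et al., 1994].

Manandhar [1994] extended feature terms with set descriptions, union, intersection, subset and disjointness. He proved that consistency is NP-complete and did not treat subsumption. His main example is a subcategorisation principle, which divides the arguments $A$ of a head into those realised as daughters and those still sought:

$$A=B\uplus C.\tag{1}$$

He defines (1) by a union and a disjointness constraint. We show that subsumption is decidable with (1) as a primitive and undecidable with disjointness. Keeping only one inclusion of the union equation gives a third behaviour.

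Each row of the table adds one operation to Manandhar's language, after its own set operations and $\forall f{:}\,\neg x$ have been removed. A region lists the sets to which an element belongs.

| Operation | Permitted non-empty regions | Subsumption |
|---|---|---|
| subset, $A\supseteq B$ | $A,\ AB$ | coNEXPTIME-complete |
| union, $A=B\cup C$ | $AB,\ AC,\ ABC$ | coNEXPTIME-complete |
| disjoint union, $A=B\uplus C$ | $AB,\ AC$ | coNEXPTIME-complete |
| covering, $A\subseteq B\cup C$ | all except $A$ | decidable, not elementary |
| disjointness, $A\cap B=\emptyset$ | $A,\ B$ | undecidable |
| intersection, $A=B\cap C$ | $B,\ C,\ ABC$ | undecidable |
| difference, $A=B\setminus C$ | $AB,\ C,\ BC$ | undecidable |

Section 2 states a criterion that settles decidability for every operation of this kind. Sections 3 and 4 prove it, and sections 5 and 6 give the complexity bounds.

## 2 The logic of set relations

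There are countably infinite alphabets of variables $x$, atoms $a$, constants $c$, concepts $C$ (including $\bot$ and $\top$) and relation symbols $f$. An *interpretation* gives every element $e$ of its universe a successor set $f(e)$ for each $f$. Atoms denote distinct elements without successors, constants denote distinct elements, and concepts denote sets. Distinct elements may have the same successor sets.

A *literal* $P$ is a variable, atom, constant or concept, or the negation of one. Under an assignment of elements to variables, each term denotes a set. Variables, atoms and constants denote singletons, negation is complement, and $S\sqcap T$ is intersection. An element $e$ belongs to

- $\exists f{:}\,T$ if some member of $f(e)$ belongs to $T$;
- $\forall f{:}\,P$ if every member of $f(e)$ belongs to the literal $P$;
- $f{:}\{T_1,\dots,T_m\}$ if $f(e)=\{e_1,\dots,e_m\}$ with each $e_i$ in $T_i$.

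The variant $f{:}\{T_1,\dots,T_m\}_=$ requires distinct $e_i$, and $f{:}\,T$ means $f{:}\{T\}$.

A *set relation* of arity $k$ is a family $R$ of subsets of $\{1,\dots,k\}$ with $\emptyset\in R$. It holds of $A_1,\dots,A_k$ if the *region* $\{i: z\in A_i\}$ of every element $z$ belongs to $R$. The term $R(f_1(x_1),\dots,f_k(x_k))$ denotes the universe if the relation holds and $\emptyset$ otherwise. Manandhar's four operations have this form. For example, his $f{:}\,g(y)\cup h(z)$ is $x\sqcap R(f(x),g(y),h(z))$, with $x$ new and $R$ the union relation.

We call $R$ **additive** if $U\cup U'\in R$ whenever $U,U'\in R$ are disjoint.

For a finite set $\Gamma$ of set relations, $L(\Gamma)$ consists of the terms that use only set relations from $\Gamma$ and have no subterm $\forall f{:}\,\neg x$ with $x$ a variable. The *core* constructs are variables, atoms, $\sqcap$, $\exists f{:}\,T$, $f{:}\,T$ and $f{:}\{T_1,\dots,T_m\}$.

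An element *satisfies* $T$ if it belongs to $T$ under some assignment. Variables are thus coreference tags local to a term. We write $S\sqsubseteq T$, and say that $T$ **subsumes** $S$, if in every interpretation each element satisfying $S$ satisfies $T$. A *countermodel* is an interpretation with a root element that satisfies $S$ and not $T$.

**Theorem 1 (Dichotomy).** *Subsumption in $L(\Gamma)$ is decidable iff every member of $\Gamma$ is additive.*

As in Manandhar's decomposition phase, we put terms into *basic form*. Give each subterm occurrence a new *node variable*, shared between conjuncts, and call the original variables *tags*. The term becomes a conjunction of constraints

$$x\in P,\quad x\ne x',\quad x'\in f(x),\quad f(x)=\{x_1,\dots,x_m\},\quad f(x)\subseteq P,\quad R(\dots).$$

Tags occur only inside $P$ and $R$. The third and fourth kinds of constraint arrange the node variables in a tree with root $x_0$. An element satisfies the term iff it is the value of $x_0$ in a solution.

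Restricting all relations to the values of the variables preserves a solution, so consistency stays in NP for every $\Gamma$. All these constraints are first-order, so subsumption is recursively enumerable (r.e.).

## 3 Undecidability

Our lower bounds describe countermodels by forbidden patterns. A *rule* is a conjunction of constraints

$$y\in f(x),\quad y\notin f(x),\quad x=a,\quad x\ne a,\quad x\neq y,\quad f(x)=\emptyset,\quad f(x)=\{y\},\quad R(\dots)$$

in which every variable is reachable from $x_0$ through constraints of the first kind. An element *obeys* the rule if no solution places $x_0$ at that element. We say that the rule *forbids* its conjunction. A disjunction is forbidden by forbidding each disjunct.

Each constraint is a term $t$ about a variable $x$: respectively $\exists f{:}\,y$, $\forall f{:}\,\neg y$, $a$, $\neg a$, $\neg y$, $\forall f{:}\,\bot$, $f{:}\,y$ and $R(\dots)$. Choose a path $x_0,\dots,x_k=x$ in the rule and write

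$$x_0\sqcap\exists f_1{:}(x_1\sqcap\cdots\exists f_k{:}(x_k\sqcap t)).$$

Manandhar's own notation for a set operation can be used here, at the variable of its first argument. The conjunction of these terms is satisfied exactly by the elements that violate the rule. We identify the rule with this term. Inconsistent rules can be discarded.

**Lemma 2 (Merging).** *From a term $S_0$ and consistent rules $T_1,\dots,T_m$ one can compute in polynomial time terms $S,T$ such that $S\not\sqsubseteq T$ iff some element of some interpretation satisfies $S_0$ and obeys all the rules. Only core constructs are added, and $T$ does not depend on $S_0$.*

*Proof:* Rename the given terms apart. With $x,q,q_1,\dots,q_m$ new, let

$$T=\exists q{:}(q_1{:}\,T_1\sqcap\dots\sqcap q_m{:}\,T_m).$$

Let $S$ be the conjunction, over $i$, of the terms obtained from $T$ by replacing $T_i$ with $x\sqcap S_0$.

Suppose $e$ satisfies $S$ and the value of $x$ violates rule $i$. Then the $i$-th conjunct supplies a $q$-successor showing that $e$ satisfies $T$.

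Conversely, let $e$ satisfy $S_0$ and obey the rules. Take elements $w_j$ satisfying $T_j$ in further interpretations, and form the disjoint union of all these interpretations with equally named atoms identified. The part reachable from $e$ is unchanged, so $e$ still obeys the rules. Add a root whose $q$-successors are new nodes $u_1,\dots,u_m$, with $q_i(u_i)=\{e\}$ and $q_j(u_i)=\{w_j\}$ for $j\ne i$. The root satisfies $S$ and not $T$. ∎

A *tiling system* has finitely many tiles, lists of horizontally and vertically compatible pairs, and a tile $\theta_0$ required at the origin. We regard tiles as atoms. The standard simulation of machines by tiles [van Emde Boas, 1997] gives three facts, where the system is part of the input and $m$ is unary:

- Tileability of $\mathbb N^2$ is co-r.e.-complete.
- Tileability of a square of side $2^m$ is NEXPTIME-complete.
- Tileability of a square whose side is a tower of $m$ twos is not elementary.

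**Theorem 3 (Undecidability).** *Extend the core by one non-additive set relation, or by $\forall f{:}\,\neg x$. The resulting language has a fixed term $T$ for which deciding $S\sqsubseteq T$, given $S$ in that language, is r.e.-complete.*

*Proof:* For a tiling system with tiles $\theta_0,\dots,\theta_k$, choose another atom $a$. Let $S_0$ be the conjunction of

$$\mathit{nil}{:}\,a\ \sqcap\ \mathit{tiles}{:}\{\theta_0,\dots,\theta_k\}\ \sqcap\ \exists d{:}(t{:}\,\theta_0)$$

with $\exists \mathit{bad}_h{:}(\mathit{fst}{:}\,\theta\sqcap \mathit{snd}{:}\,\theta')$ for every horizontally incompatible pair, and likewise $\mathit{bad}_v$ for every vertically incompatible pair.

Put $D=d(x_0)$. For $g\in\{h,v\}$, write $x\to_g y$ if $x,y\in D$ and $y\in p(u)$ for some $u\in g(x)$. Two rules forbid $x\to_g y$ together with a member of $\mathit{bad}_g(x_0)$ whose $\mathit{fst}$-set meets $t(x)$ and whose $\mathit{snd}$-set meets $t(y)$. We also require:

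1. For $x\in D$: $h(x)$ meets $h(x)$, $v(x)$ meets $v(x)$, and $t(x)$ meets $\mathit{tiles}(x_0)$.
2. For $x\in D$ and $u\in h(x)$ or $u\in v(x)$: $p(u)$ meets $D$.
3. For $x\to_h y$ and $x\to_v z$: $v(y)$ meets $h(z)$.

These conditions yield a map $\mathbb N^2\to D$ sending horizontal and vertical steps to $\to_h$ and $\to_v$. The origin comes from $S_0$, the axes from 1 and 2, and each remaining corner from 3 and 2. Choosing a tile from each $t$-set gives a tiling.

Conversely, given a tiling, take $D=\mathbb N^2$. Let $h$ and $v$ give the two neighbours, let $p(u)=\{u\}$, let $t$ give the tile, and list exactly the incompatible pairs. All conditions hold. Moreover, whenever "$f(x)$ meets $g(y)$" is required, $f(x)$ is a singleton contained in $g(y)$.

It remains to enforce each requirement "$f(x)$ meets $g(y)$" by rules that this intended structure obeys.

*A non-additive relation $R$.* Choose disjoint $U,U'\in R$ with $U\cup U'\notin R$. Put $f(x)$ in the argument positions $U$ and $g(y)$ in the positions $U'$. In the remaining positions put $d(e)$ for $e\in\mathit{nil}(x_0)$, which is empty because $e$ is an atom. This instance of $R$ holds iff $f(x)\cap g(y)=\emptyset$. Forbid it together with the premise of the requirement.

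*The construct $\forall f{:}\,\neg x$.* Take a new symbol $f'$, and forbid the premise together with each of the following, where $z'$ is new:

- $z'\in\mathit{nil}(x_0)$ and $z'\notin f'(x)$;
- $z'\in\mathit{nil}(x_0)$ and $f'(x)=\{z'\}$;
- $z'\in f'(x)$, $z'\notin\mathit{nil}(x_0)$ and $z'\notin f(x)$;
- $z'\in f(x)$ and $z'\notin g(y)$.

The first two rules give $f'(x)$ a member other than $a$. The last two put that member in $f(x)\cap g(y)$. The intended structure obeys them with $f'(x)=f(x)\cup\{a\}$ on $\mathbb N^2$.

In both cases the rules are independent of the tiling system, and Lemma 2 applies. ∎

## 4 Invariance and Finite Countermodels

We now prove the other half of Theorem 1. Let $T\in L(\Gamma)$. The term $S$ may use any constructs and set relations. Let $n$ be the total length of the two basic forms, and consider only relation symbols occurring in them.

A countermodel has *support* $V$ if $V$ contains its root, the values of the atoms and constants of $S$ and $T$, and both ends of every edge. Node variables then take values in $V$. Elements outside $V$ are interchangeable as values of tags, and if $V$ is finite, some atom lies outside it. So the structure on a finite $V$ determines whether we have a countermodel, and this can be tested in time $(|V|+1)^{O(n)}$.

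### Selections

Fix a countermodel $M$ and a solution of $S$ at its root. Let $V_0$ consist of the values of that solution and of the atoms and constants of $S$ and $T$. Partition the universe into *colours* according to membership in the concepts of $S$ and $T$ and in the sets $\{e\}$ and $f(e)$ for $e\in V_0$. There are $2^{O(n^2)}$ colours. The *cells* of an element $e$ are the sets $f(e)\cap\gamma$, for colours $\gamma$. Equal sets count as the same cell.

Let $V_0\subseteq\dots\subseteq V_{n+1}$ be finite, and let $\mathcal A$ consist of $\emptyset$ and the cells of members of $V_n$. A *selection* assigns to each $A\in\mathcal A$ a subset $F(A)\subseteq A$ such that:

- **(F1)** If $A$ is a cell of a member of $V_j$, with $j\le n$, then $F(A)\subseteq V_{j+1}$.
- **(F2)** Either $F(A)=A$ or $|F(A)|>n$.
- **(F3)** For each $R$ occurring in $T$, $R(F(A_1),\dots,F(A_k))$ implies $R(A_1,\dots,A_k)$.

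**Lemma 4 (Invariance).** *A selection yields a countermodel with support $V_{n+1}$.*

*Proof:* Obtain $N$ from $M$ by setting

$$f^N(e)=\bigcup_\gamma F(f^M(e)\cap\gamma)\qquad(e\in V_n)$$

and making all other successor sets empty.

For $e\in V_0$, each cell is empty or a whole colour. Hence $f^N(e)=f^M(e)\cap W$, where $W$ is the union of the sets $F(\gamma)$ over colours $\gamma\in\mathcal A$. Intersecting all arguments with one set $W$ preserves any set relation. Edges within $V_0$ survive by (F2), since members of $V_0$ have singleton colours. Constraints $f(x)\subseteq P$ survive deletion of edges. Thus the solution of $S$ remains a solution.

Suppose $T$ has a solution at the root of $N$. By (F1), its node variables take values in $V_{n-1}$, and their successors lie in $V_n$. Move every tag whose value is outside $V_n$ to an atom outside $V_{n+1}$. Both before and after the move, that value has no $N$-successors and differs from all node values and their successors. So we still have a solution. Every value $e$ now satisfies

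$$f^N(e)\cap\gamma=F(f^M(e)\cap\gamma).$$

We check that this is a solution in $M$.

- Literals and inequalities are unchanged, and edges of $N$ are edges of $M$.
- If $|f^N(e)|\le n$, then $f^N(e)=f^M(e)$ by (F2). This handles $f(x)=\{x_1,\dots,x_m\}$, and $f(x)\subseteq P$ when $P$ is a tag.
- Any other $P$ allowed in $f(x)\subseteq P$ is a union of colours. By (F2), $f^N(e)$ and $f^M(e)$ meet the same colours.
- A set relation holds iff it holds within each colour, so (F3) applies.

This contradicts the choice of $M$. ∎

### Separated trees

We use two standard facts.

**(A)** Every infinite structure has an $\omega$-saturated, strongly $\omega$-homogeneous elementary extension [Hodges, 1993, ch. 10].

**(B)** If a group acts on a set with no finite orbits, then for all finite subsets $X,Y$ some group element $g$ has $gX\cap Y=\emptyset$ [Neumann, 1976].

Add names for the members of $V_0$ and replace $M$ by an extension as in (A). It is still a countermodel, and its automorphisms preserve colours. For a finite set $C$, let $G_C$ be the group of automorphisms fixing $C$ pointwise. Let $\operatorname{acl}(C)$ be the union of the finite $G_C$-orbits. It contains $C$ and grows with $C$.

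An infinite cell of $e\in C$ has a member outside $\operatorname{acl}(C)$. Indeed, by saturation it has a member lying in no finite $C$-definable set. The type of that member over $C$ has infinitely many realisations, and by homogeneity they form one orbit.

A *tree of height* $0$ *for* $e$ is a single node labelled $e$. A tree of height $j+1$ for $e$ has a root labelled $e$ and one *group* of children for each cell $A$ of $e$. Each child is the root of a tree of height $j$. If $A$ is finite, the labels of its group list $A$. If $A$ is infinite, its group consists of $n+1$ *fresh* nodes with labels in $A$. A tree or forest is *separated* if the label of each fresh node occurs only in the subtree rooted at that node.

**Lemma 5 (Separation).** *For all finite $C$, all $e\in C$ and all $j$, there is a separated tree of height $j$ for $e$ whose fresh labels lie outside $\operatorname{acl}(C)$.*

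*Proof:* Use induction on $j$, the case $0$ being trivial. We may enlarge $C$ to contain all members of finite cells of $e$.

For each member $u$ of each finite cell, take the tree given by the induction hypothesis for $u$ and $C$. For each infinite cell, choose a member $u\notin\operatorname{acl}(C)$ and take $n+1$ copies of the tree for $u$ and $C\cup\{u\}$.

Apply (B) to the action of $G_C$ outside $\operatorname{acl}(C)$. It lets us move these trees, one at a time, until different trees share labels only in $\operatorname{acl}(C)$. Members of $G_C$ preserve the cells of $e$ and fix the finite ones pointwise, so the moved trees can be attached below $e$.

All fresh labels, including the new ones, lie outside $\operatorname{acl}(C)$. Each therefore differs from $e$ and occurs in only one attached tree. Within that tree, the node is the root or the induction hypothesis applies. ∎

**Theorem 6 (Finite Countermodels).** *Let all members of $\Gamma$ be additive and let $T\in L(\Gamma)$. If $S\not\sqsubseteq T$, there is a countermodel with finite support.*

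*Proof:* Take a tree of height $n+1$ for each $e\in V_0$, with $C=V_0$, and move the trees apart as above. This gives a separated forest. Let $V_j$ be the set of labels at depth at most $j$. For each cell $A\in\mathcal A$, choose a node of least depth whose label has that cell, and let $F(A)$ be the set of labels in its group for $A$. Then (F1) and (F2) hold.

Let $A$ be infinite and $B\ne A$. We claim that

$$|F(A)\cap F(B)|\le1.\tag{2}$$

If $F(B)$ contains the label of a fresh node $\nu$ in the group for $A$, then separation puts a node of the group for $B$ strictly below $\nu$. That whole group is then below $\nu$. The subtrees of different nodes $\nu$ in the group for $A$ are disjoint, which proves (2).

For (F3), assume $R(F(A_1),\dots,F(A_k))$. For each infinite $A$ among the arguments, put $U_A=\{i:A_i=A\}$. Since $|F(A)|=n+1>k$, (2) gives a member of $F(A)$ whose region in the selected sets is exactly $U_A$. Hence $U_A\in R$.

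Now take any element $z$. Its region in $A_1,\dots,A_k$ is the disjoint union of its region in the selected sets and the sets $U_A$ with $z\in A\setminus F(A)$. All these pieces belong to $R$, so their union does by additivity. Lemma 4 completes the proof. ∎

For additive relations, non-subsumption is therefore r.e. So is subsumption, which makes it decidable. Together with Theorem 3, this proves Theorem 1.

## 5 coNEXPTIME-completeness

For subset, union and disjoint union, a matching argument gives a much smaller selection.

**Theorem 7 (coNEXPTIME-Completeness).** *If $\Gamma\subseteq\{\text{subset},\text{union},\text{disjoint union}\}$, then subsumption in $L(\Gamma)$ is coNEXPTIME-complete. The upper bound also allows $S$ to be any term of Manandhar's logic.*

*Proof of the upper bound:* Take a countermodel, with colours and cells as before, and an integer $r>n$. For each cell $A$, put $A'=A$ if $|A|<2r$. Otherwise let $A'$ be a subset of size $2r$. Obtain $V_{j+1}$ from $V_j$ by adding $A'$ for every cell $A$ of every member of $V_j$. Then $|V_{n+1}|$ and $|\mathcal A|$ are at most $2^{O(n^3)}r^{n+1}$.

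Put $\mathcal X=\{A'\cup B':A,B\in\mathcal A\}$. We can choose $r=O(n^3)$ so that

$$|\mathcal A|+|\mathcal X|<2^r.$$

For $J\subseteq\mathcal A$, let $\partial J$ be the family of $r$-element sets that are not in $\mathcal X$ and are contained in $A'$ for some $A\in J$. Fix $J$ maximising $|J|-|\partial J|$. The maximum is at least $0$, so every $A\in J$ satisfies

$$\binom{|A'|}{r}\le|\partial J|+|\mathcal X|\le |J|+|\mathcal X|<2^r\le\binom{2r}{r}.$$

Thus $|A'|<2r$ and $A'=A$. Call these cells *kept*, and put $F(A)=A$.

Call the other cells *cut*. By maximality, every family $J'$ of cut cells has $|\partial J'\setminus\partial J|\ge|J'|$. Hall's marriage theorem therefore assigns to the cut cells distinct sets $F(A)\in\partial\{A\}\setminus\partial J$. Conditions (F1) and (F2) hold. The sets assigned to cut cells are distinct, have equal size, and are contained in no kept cell. Hence

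$$F(B)\subseteq F(A)\quad\text{implies that $B$ is kept or $B=A$.}\tag{3}$$

We verify (F3) for each relation.

- *Subset.* If $F(B)\subseteq F(A)$, then (3) gives $B\subseteq A$.
- *Union.* If $F(A)=F(B)\cup F(C)$, then $B\cup C\subseteq A$ by the previous case. If $A$ is kept, the reverse inclusion is immediate. If $A$ is cut, then $F(A)\notin\mathcal X$, so one of $B,C$ is cut. By (3) it equals $A$.
- *Disjoint union.* Suppose also that $F(B)\cap F(C)=\emptyset$. If $B$ and $C$ are kept, they are disjoint. If, say, $B$ is cut, then $B=A$ by (3). So $F(C)=\emptyset$, and $C=\emptyset$ by (F2).

Lemma 4 gives a countermodel with support of size $2^{O(n^3)}$. It can be guessed and tested in exponential time.

*Proof of the lower bound:* We first describe a step that section 6 also uses. Suppose that certain paths from the root, called *sites*, have coordinates in an $s\times s$ square. Suppose also that:

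1. some rules force every coordinate pair to have a site;
2. some structure obeys these rules with one site per pair, and its sites end in distinct non-atomic nodes;
3. rules can recognise the origin and horizontal and vertical adjacency.

With $t$ new, forbid at the end of any site an empty $t$-set, or a $t$-value differing from every tile. At the origin forbid a $t$-value other than $\theta_0$. On adjacent sites forbid each incompatible pair of $t$-values. The enlarged list of rules can be obeyed iff the square can be tiled. Lemma 2, with $S_0$ a variable, turns this into non-subsumption.

For $s=2^m$, use symbols $\mathit{sub},\mathit{bit}$ and atoms $0,1$. Measuring depth along $\mathit{sub}$, forbid:

- an empty or singleton $\mathit{sub}$-set at any depth less than $2m$;
- an empty $\mathit{bit}$-set, or a $\mathit{bit}$-value other than $0$ and $1$, at depths $1,\dots,2m$;
- distinct siblings at those depths with a common $\mathit{bit}$-value.

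Each node of depth less than $2m$ then has exactly two children, one with each bit. The sites are the paths of length $2m$, read as two $m$-bit coordinates. The full binary tree gives condition 2.

Equality of bits is expressed by a shared variable. One coordinate is the successor of another iff, for some $i$, the earlier and later coordinates agree before position $i$, read $0$ and $1$ at $i$, and read $1$ and $0$ afterwards. This gives polynomially many rules, all consistent and in $L(\emptyset)$. ∎

## 6 A Non-elementary Set Relation

The covering relation $A\subseteq B\cup C$ is additive, so Theorem 6 applies. However, forbidding a cover can force one prescribed element into $A$, provided $B$ and $C$ already contain all the other candidates. We use this to force sets of tower size.

**Theorem 8 (Covering).** *Subsumption in $L(\{\text{covering}\})$ is decidable but not elementary.*

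### Scales and fans

Rules can now test inclusion, as $A\subseteq B\cup B$, and hence equality of successor sets. A *place* is a word of relation symbols. A node is *at* the place if that word leads to it from the root. A rule can range over all nodes at a place, together with the paths leading to them.

We build sets $D_0=\emptyset,D_1,D_2,\dots$. A successor set $f(o)$ is a *$j$-fan* if

- $u\mapsto\mathit{val}(u)$ maps it bijectively onto the power set of $D_{j-1}$, and
- $\mathit{co}(u)=f(o)\setminus\{u\}$ for each member $u$.

The *scale* $D_j$ is a $j$-fan at the root with a linear order, recorded in successor sets $\mathit{lt}(i)=\{i':i'<i\}$ and $\mathit{le}(i)=\mathit{lt}(i)\cup\{i\}$. Thus $|D_j|=2^{|D_{j-1}|}$. The *index* of a member $u$ of a $j$-fan is the $i\in D_j$ with $\mathit{val}(i)=\mathit{val}(u)$. A rule can refer to it through this equation.

We construct rules and an intended structure together. Rules *impose* a property if, with the earlier rules, they force it, and the intended structure can be extended to obey them. Apart from $\mathit{val}$ and $\mathit{co}$, each use of a construction has its own new relation symbols. An extension adds non-atomic nodes, and gives old nodes outgoing edges only for new symbols. Earlier rules therefore remain obeyed.

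Once $D_0,\dots,D_j$ are present, rules can express exactly the following two kinds of condition.

**(E1)** *For all $x$ at a place $w$, $g(x)\subseteq D_j$.* For $j=0$, forbid any member of $g(x)$. For $j>0$, recursively require $\mathit{val}(y)\subseteq D_{j-1}$ at the place $wg$, and forbid

$$y\in g(x),\quad i\in D_j,\quad \mathit{val}(y)=\mathit{val}(i),\quad y\ne i.$$

Every subset of $D_{j-1}$ is the value of exactly one $i\in D_j$, so these rules say precisely that $g(x)\subseteq D_j$.

**(E2)** *Any Boolean combination of equalities and memberships in such sets, quantified universally over $D_j$.* For $i\in D_j$ and $g(x)\subseteq D_j$, the statement $i\notin g(x)$ is equivalent to $g(x)\subseteq\mathit{co}(i)$. So we can forbid each disjunct of the negated condition.

In particular, rules can require $\mathit{lt}$ and $\mathit{le}$ to describe a linear order, since neither (E1) nor (E2) uses the order. They can also *store* at a node, under a new symbol, any Boolean combination of available subsets of $D_j$ and singletons of indices.

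**Lemma 9 (Fans).** *Let $j\ge1$ and suppose $D_0,\dots,D_{j-1}$ have been imposed. For any place $w$ and new symbol $f$, one can impose that $f(o)$ is a $j$-fan for every $o$ at $w$. The rules are computable in time $2^{O(j)}\operatorname{poly}(|w|)$.*

*Proof:* For $j=1$, forbid an empty $f(o)$, two distinct members of it, and any $\mathit{val}$- or $\mathit{co}$-successor of its member.

For the step from $j$ to $j+1$, identify $D_j$ with $\{0,\dots,m-1\}$ and write $[i]=\{0,\dots,i-1\}$. A *value* is a subset of $D_j$. The *block* with base $b\subseteq D_j$ and level $i\le m$ is

$$B(b,i)=\{v\subseteq D_j: v\setminus[i]=b\setminus[i]\}.$$

A *bag* is a successor set with which we store a base $b$ and a segment $[i]$. Its *range* is $B(b,i)$, or $B(b,i)\setminus\{b\}$ if we designate the bag as *punctured*. Its members are *tokens*.

A rule can test whether a value $v$ is in the block, by the covers $v\subseteq b\cup[i]$ and $b\subseteq v\cup[i]$. It can test the opposite by naming a position outside $[i]$ where $v$ and $b$ differ. It can likewise test both $v=b$ and $v\ne b$. Hence rules can test membership and non-membership in a range. Level $0$ is recognised by an empty segment, and level $i+1$ by a segment equal to $\mathit{le}(i)$.

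Using the induction hypothesis and stored sets, set up the following below each $o$.

1. The node $o$ has a $j$-fan. Its member with index $i$ carries a *stage bag* with range $B(\emptyset,i)$.
2. Each token $u$ in a stage bag has two $j$-fans, whose members are *probes*. The probes with index $i$ store the values $\mathit{val}(u)$ and $\mathit{val}(u)\cup\{i\}$ respectively.
3. Each probe $p$, storing $v$, has a $j$-fan. Its member with index $i$ carries a bag $K(p,i)$ with range $B(v,i)\setminus\{v\}$ and a bag $H(p,i)$ with range $B(v\mathbin\triangle\{i\},i)$.
4. The set $f(o)$ is a bag with range $B(\emptyset,m)$. For $u\in f(o)$, the set $\mathit{co}(u)$ is a punctured bag with base $\mathit{val}(u)$ and level $m$.

Add rules stating the following for bags and probes below the same $o$.

- **(R1)** For each token $u$ of a bag, $\mathit{val}(u)$ is a value in its range.
- **(R2)** Tokens with the same value are equal.
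- **(R3)** An unpunctured bag of level $0$ is non-empty.
- **(R4)** If a bag $X$ has level $i+1$ and a probe $p$ stores a value in its range, then $X\not\subseteq K(p,i)\cup H(p,i)$.

Call a bag *complete* if it has a token for every value in its range.

*Claim: a bag is complete if every value in its block is stored by some probe.*

We use induction on the level. Level $0$ follows from (R1) and (R3). Let $X$ have level $i+1$, let $v$ be in its range, and let $p$ store $v$. The block of $X$ is $B(v,i+1)$. It contains the blocks of $K(p,i)$ and $H(p,i)$, so these two bags are complete. Their ranges together form $B(v,i+1)\setminus\{v\}$. By (R1) and (R2), they contain every token of $X$ whose value is not $v$. By (R4), $X$ has a token with value $v$. This proves the claim.

Next, every subset of $[i]$ is stored by a probe, by induction on $i\le m$. For $i=0$, the stage bag of level $0$ is non-empty, and its token has a probe storing $\emptyset$. If the statement holds for $i<m$, the claim makes the stage bag of level $i$ complete. The probes of its tokens then store all subsets of $[i+1]$.

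It follows that all bags are complete. With (R1) and (R2), the bags in item 4 make $f(o)$ a $(j+1)$-fan.

For the intended structure, create for each $o$ one new token per value. Carry out items 1–4 in order, obtaining the $j$-fans by induction and filling each bag with all tokens of $o$ in its range. Then (R1)–(R3) hold. In (R4), the token with the value stored by $p$ belongs to $X$ and to neither $K(p,i)$ nor $H(p,i)$.

The step makes a bounded number of recursive calls, at places longer than $w$ by a bounded amount. Its other rules have total size polynomial in $j+|w|$. This gives the time bound. ∎

*Proof of Theorem 8:* Decidability follows from Theorem 1. Given $k$, impose $D_1,\dots,D_k$ in turn, using Lemma 9 at the root and then (E1) and (E2) for the order. Impose a further $k$-fan at every $i\in D_k$.

A site is a path through such an $i$ to a member $u$ of its fan. Its coordinates are $i$ and the index of $u$. A coordinate $i$ is first iff $\mathit{lt}(i)=\emptyset$, and $i'$ follows $i$ iff $\mathit{lt}(i')=\mathit{le}(i)$. The three conditions of section 5 therefore hold for a square of side $|D_k|$, a tower of $k-1$ twos.

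Producing the rules, discarding inconsistent ones and applying Lemma 2 takes elementary time. An elementary subsumption test would thus decide a non-elementary tiling problem. ∎

## 7 Related Work

Manandhar [1994] is the closest work and supplies the language and its semantics. We know of no earlier classification of its subsumption problem. Smolka [1992] proved that feature constraints with unrestricted quantifiers have an undecidable satisfiability problem. Schmidt-Schauß [1989] proved subsumption undecidable with role-value maps, which compare the sets reached along chains of roles. Here only successor sets of single nodes are compared, and inclusion remains decidable.

Query problems under an ontology become undecidable with inequalities [Calvanese et al., 2008] or safely negated atoms [Gutiérrez-Basulto et al., 2015]. Section 3 takes from this literature the reading of a query as a forbidden pattern and the familiar device of merging queries through dummy witnesses. Its $\forall f{:}\,\neg x$ case adapts the negated-atom idea to a setting without an ontology. Theorems 6–8 allow inequalities freely.

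Baader et al. [2020] study query entailment when the knowledge base contains set and cardinality constraints on successors. In our problem the subsuming term itself compares sets, at different existentially quantified nodes. Levy and Suciu [1997] decide containment for a class of conjunctive queries that build nested sets.

Closure under disjoint union is one of the two conditions in the weak separability of Marx [2005], where it concerns parameterised Boolean satisfiability. Section 6 follows Stockmeyer [1974] in using each scale to measure an exponentially longer one. Matching sets to their subsets, as in section 5, is familiar from proofs of Sperner's theorem.

## 8 Summary and Conclusions

Choose any collection of Manandhar's constructs that includes the core, counting $\forall f{:}\,\neg x$ separately from the other universal quantifications. Subsumption is decidable exactly when the collection omits intersection, disjointness and $\forall f{:}\,\neg x$. The largest such language is coNEXPTIME-complete, and it admits the disjoint union needed for subcategorisation within the same bound.

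For the full logic, equivalence is undecidable too, since $S\sqsubseteq T$ iff $S$ and $S\sqcap T$ are equivalent once their variables are renamed apart. Nor can the consistency procedure be extended to negated terms with local variables.

For arbitrary set relations in $L(\Gamma)$, additivity is the exact boundary of decidability, and covering shows that no elementary bound holds throughout the decidable side. We have not classified which additive relations are elementary, and Theorem 6 gives no explicit bound for covering.
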